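# Propagation and Screening of Gross Errors in Penalized Spline Estimation for Multiplicative Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far gross errors spread in the least product relative error penalized spline estimator with $K$ equal knot intervals. Suppose that some of the $n$ responses are multiplied by factors between $e^{-T}$ and $e^{T}$, and let $h$ be the equivalent bandwidth. For any spline degree, a regular design and bounded local averages of the uncorrupted $Y+1/Y$, we show that beyond a distance of order $h+(T+\ln n)/K$ the change in the fit obeys an exponentially decaying bound that is free of $T$. For quadratic splines we also find the shape of the change, provided that the design gaps are $o(1/K)$ and $T$ dominates $\ln n$, the logarithm of the smoothing parameter and the uncorrupted log-responses. Between the corrupted region and the boundary, and away from both, the change is, up to $o(T)$, an Euler spline whose amplitude falls linearly by $\ln(3+2\sqrt2)$ per knot. A single interior error at the middle of a knot interval starts such a wave with height $T/2$ in both directions.

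**Subject Areas**

Mathematical Statistics

**Keywords**

Multiplicative Regression, Penalized Splines, Relative Error, Gross Errors, Euler Spline

## 1. Introduction

Prices, concentrations and lifetimes are positive, and errors in predicting them are often judged in relative terms. Estimators built on relative errors were developed in [1] and [2], the latter introducing the least product relative error (LPRE) criterion. Chen et al. [3] combined this criterion with the penalized splines of [4] to estimate an unknown regression function.

Recording errors in positive data also tend to be multiplicative, as when a unit is mistaken or a zero is replaced by a tiny constant. The sensitivity of LPRE to outliers is known, and a robust alternative for parametric models is given in [5]. For a curve estimator there is a further question: which part of the curve does a gross error damage?

For least squares on the logarithmic scale, linearity gives the answer. The change is proportional to the size of the error, and it decays exponentially on the scale of the bandwidth or the knot spacing ([6] [7] [8]). For other losses, [9] and [10] give convergence rates under the assumed model, while [11] treats least squares smoothing splines under bounded adversarial corruption. These results do not locate the damage in an LPRE fit, where a gross error changes the curvature of the loss by an exponentially large factor. We have found no earlier treatment of this question.

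Our answer, for equally spaced knots, has two parts. First, for regular data the exponential loss *screens* the corruption: its logarithmic size $T$ enters our bound only by widening the affected zone by $O(T)$ knots. Second, this widening does occur. For quadratic splines, a dense design and large $T$, the fit develops an oscillation that decays linearly, and no smoothing parameter of polynomial size suppresses it. We determine its shape and slope.

The first part is a spline analogue of the universal estimates of Keller [12] and Osserman [13]. Its proof adapts the local energy method for higher order equations [14] and the hole-filling device of [15]. The second part is related to the convergence of best $L_p$ approximations to Chebyshev approximations [16], although here the dimension grows with the steepness of the loss. The Euler spline and the number $3+2\sqrt2$ are familiar from cardinal interpolation [17].

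Section 2 contains the results and their proofs. Section 3 applies them to the model of [3], and Section 4 discusses what remains open.

## 2. Methodology

### 2.1. Model and Estimation

The model is $Y=\exp(g(Z))\varepsilon$ with $Z\in[0,1]$ and $\varepsilon>0$. All results in this section are deterministic statements about the sample $(Y_i,Z_i)$, $i=1,\dots,n$.

Fix a degree $d\ge1$ and a penalty order $q\ge1$, and let $K>q$. We measure position in knot units, so $x_i=KZ_i$. The *cells* are $I_j=[j,j+1)$, $0\le j<K$, the last one being closed. For $-d\le l<K$, let $B_l$ be the B-spline of degree $d$ with knots $l,\dots,l+d+1$. With $y_i=\ln Y_i$ and $g_\alpha=\sum_l\alpha_lB_l$, the criterion of [3] is

$$Q_n(\alpha)=\frac2n\sum_{i=1}^n\{\cosh(y_i-g_\alpha(x_i))-1\}+\lambda\sum_l(\Delta^q\alpha_l)^2,\qquad\lambda\ge0,\tag{1}$$

where $\Delta$ is the backward difference. Let $\hat g$ be the minimizing spline, without the constant recentering applied afterwards in [3]. Put

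$$\Lambda=K\lambda,\qquad H=\max\{1,\Lambda^{1/(2q)}\}.$$

Thus $H$ is the equivalent bandwidth in knot units, and $h=H/K$.

Now alter some responses, obtaining positive values $\tilde Y_i$ and a new fit $\tilde g$ with the same $\lambda$. We study

$$s=\tilde g-\hat g=\sum_l\beta_lB_l,\qquad T=\max_i|\ln(\tilde Y_i/Y_i)|.$$

With $r_i=y_i-\hat g(x_i)$, define the signed measure

$$\mu=\frac Kn\sum_i f_i\,\delta_{x_i},\qquad f_i=\sinh r_i-\sinh(r_i-s(x_i)).\tag{2}$$

Subtracting the two sets of estimating equations gives

$$\int v\,d\mu+\Lambda\sum_l\Delta^q\beta_l\,\Delta^qv_l=0\tag{3}$$

for every spline $v=\sum_l v_lB_l$ that vanishes at the altered design points. Since $f_i=\int_0^{s(x_i)}\cosh(r_i-t)\,dt$, it has the sign of $s(x_i)$, and

$$\frac{\sinh|s(x_i)|}{2\cosh r_i}\le|f_i|\le2\cosh r_i\,\sinh|s(x_i)|.\tag{4}$$

### 2.2. Conditions

(A1) When any cell is cut into $2d+1$ equal pieces, each piece contains at least $c_0n/K$ design points, where $c_0>0$.

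(A2) $(K/n)\sum_{x_i\in I_j}\cosh y_i\le R$ for every cell.

(A3) $d=2$ and $n\to\infty$. The largest gap between consecutive points of $\{0,x_1,\dots,x_n,K\}$ tends to zero, and $\ln n+\ln(1+\lambda)+\max_i|y_i|=o(T)$.

Conditions (A1) and (A2) concern only the uncorrupted data, and (A3) says that the corruption is gross. They are checked in Section 3. Under (A1), or under (A3) for large $n$, both fits are unique and $K\le n$. The letters $C$ and $c$ denote positive constants that may change from line to line.

### 2.3. Screening of Distant Errors

We use the following standard inequality. For a sequence on $N$ consecutive indices, $0<u\le N$ and $0\le k<q$,

$$u^{1/2}\max_l|\beta_l|+u^k\|\Delta^k\beta\|\le C(\|\beta\|+u^q\|\Delta^q\beta\|),\tag{5}$$

with Euclidean norms. It is trivial for $N\le2q$. Otherwise it is the usual interpolation inequality for derivatives on an interval, applied to the spline of degree $q$ with these coefficients.

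For a fixed cell $I_{j_0}$, let $N(t)=\{l:-d\le l<K,\ |l-j_0|\le t\}$ and

$$W(t)=\sum_{l\in N(t)}\Big\{\int_{I_l}s\,d\mu+\Lambda(\Delta^q\beta_l)^2\Big\},$$

where undefined terms are omitted. All terms are nonnegative.

**Lemma 2.1** Assume (A1) and $H\le K$. Let $s$ be any spline, and define $\mu$ by (2) from any numbers $r_i$ with $(K/n)\sum_{x_i\in I_j}\cosh r_i\le R'$ for all $j$. There are constants $C$, $C_0$ and $\theta<1$, depending only on $d,q,c_0,R'$, with the following properties.

1) $\sup_{I_{j_0}}s^2\le CW(H+d)/H$.

2) Let $t,F\ge0$, $U>0$ and
$$\ell\ge\ell(U):=C_0\big[1+H\min\{1,(H/U)^{1/(4q-1)}\}\big].$$
Suppose that $W(t+3\ell)\le U$. Suppose also that the left side of (3) is at most $F\sum_j\sup_{I_j}|v|$ for every spline $v$ vanishing on the cells with index outside $N(t+3\ell)$. Then
$$W(t)\le\theta U+CF^2(t+\ell).$$

**Proof.** Put $m_j=\max_{j-d\le l\le j}|\beta_l|$. By Lagrange interpolation, $|s|\ge c_1m_j$ throughout at least one of the $d+1$ odd-numbered pieces of $I_j$, where $c_1>0$ depends only on $d$. On that piece, (A1) and the Cauchy–Schwarz inequality give $(K/n)\sum1/\cosh r_i\ge c_0^2/R'$. Hence, by (4),

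$$\int_{I_j}s\,d\mu\ge c\,m_j\sinh(c_1m_j)\ge c(m_j^2+m_j^4).\tag{6}$$

Separating the points where $|s|\ge c_1m_j$ from the others, we also get

$$m_j|\mu|(I_j)\le c_1^{-1}\int_{I_j}s\,d\mu+2R'm_j\sinh(c_1m_j)\le C_1\int_{I_j}s\,d\mu.\tag{7}$$

Part 1 follows from (6) and from (5) on $N(H+d)$ with $u=H$, because $H^{2q}\le1+\Lambda$ and $\|\Delta^q\beta\|\le2^q\|\beta\|$.

For part 2, take $C_0\ge2q+d$. Fix a smooth function $\chi$ with values in $[0,1]$, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Set
$$\chi_l=\chi((|l-j_0|-t)/\ell),\qquad v_l=\chi_l\beta_l.$$
Then $v=s$ on the cells indexed by $N(t)$, $v=0$ on those outside $N(t+3\ell)$, and $|v|\le m_j$ on $I_j$. Write $\Delta^qv_l=\chi_l\Delta^q\beta_l+e_l$. The hypothesis and (7) give

$$W(t)\le C_1\{U-W(t)\}+F\sum_{0\le j\in N(t+3\ell)}m_j+\Lambda\sum_l|\Delta^q\beta_l|\,|e_l|.\tag{8}$$

By (6), the middle term is at most $U/4+CF^2(t+\ell)$.

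If $\ell\ge K+d$, then $e=0$. Otherwise $e$ involves only coefficients in two runs of $O(\ell)$ consecutive indices inside $N(t+3\ell)$, and each run can be taken to contain at least $\ell$ indices. On each run, Leibniz' rule and (5), with $u$ a small multiple of $\ell$, give for any fixed $\epsilon>0$

$$\|e\|\le C\sum_{k<q}\ell^{k-q}\|\Delta^k\beta\|\le\epsilon\|\Delta^q\beta\|+C_\epsilon\ell^{-q}\|\beta\|.$$

By (6) and the Cauchy–Schwarz inequality, $\|\beta\|^2\le C\min\{U,(\ell U)^{1/2}\}$ on each run. For small $\epsilon$, the last term of (8) is therefore at most

$$U/4+C(H/\ell)^{2q}\min\{U,(\ell U)^{1/2}\}.$$

This is at most $U/2$ when $C_0$ is large. Part 2 follows with $\theta=(C_1+3/4)/(C_1+1)$. ∎

**Theorem 2.1** Assume (A1) and (A2). There are constants $C,c>0$, depending only on $d,q,c_0,R$, such that the following holds for every $\lambda\ge0$ and any number of altered responses. If the distance $t$ from $x\in[0,K]$ to the nearest altered design point satisfies $t\ge C(T+H+\ln n)$, then

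$$|\tilde g(x)-\hat g(x)|\le Ce^{-ct/H}.$$

**Proof.** Since $t\le K$, we may assume $H\le K$.

We first bound $\hat g$. Apply Lemma 2.1 with $\hat g$ in place of $s$ and $y_i$ in place of $r_i$. The left side of (3) then equals $(K/n)\sum_iv(x_i)\sinh y_i$, so we may take $F=R$. With $\ell=2C_0H$ we obtain
$$W(t')\le\theta W(t'+3\ell)+C(t'+\ell)\quad\text{for all }t'\ge0.$$
As $W$ is bounded, iteration gives $W(H+d)\le CH$. The cell $I_{j_0}$ is arbitrary, so $\|\hat g\|_\infty\le C$ by part 1. Consequently the residuals $r_i=y_i-\hat g(x_i)$ satisfy the condition of the lemma with a constant $R'$.

Now take $s=\tilde g-\hat g$. Suppose that the cells indexed by $N(t_0)$ contain no altered point and that $W(t_0)\le U_0$, where $U_0\ge3$. Put $U_k=\theta^kU_0$ and $t_{k+1}=t_k-3\ell(U_k)$. By (3) and part 2 with $F=0$, we have $W(t_k)\le U_k$ as long as $t_k\ge0$.

There are $O(\ln U_0)$ steps with $U_k>H$, and over these steps the numbers $(H/U_k)^{1/(4q-1)}$ have a bounded geometric sum. These steps therefore use a total length $O(\ln U_0+H)$. Each later step uses a length $O(H)$. Part 1 now yields

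$$\sup_{I_{j_0}}|s|\le Ce^{-ct_0/H}\quad\text{whenever }t_0\ge C(\ln U_0+H).\tag{9}$$

Finally, comparison with the zero spline gives
$$\frac1n\sum_i\cosh(\ln\tilde Y_i-\tilde g(x_i))\le Re^T.$$
By (A2), $|y_i|\le\ln(2Rn)$. Thus the values $\tilde g(x_i)$, and by (A1) all coefficients $\beta_l$, are $O(T+\ln n)$. Since $\Lambda\le n^{2q}$, we may take $\ln U_0=C(T+\ln n)$. Apply (9) with $x\in I_{j_0}$ and $t_0=t-2$. ∎

### 2.4. Asymptotic Results

Assume (A3) throughout this subsection. Define

$$\kappa=\ln(3+2\sqrt2),\qquad\mathcal E(x)=4(-1)^k(x-k)(k+1-x)\quad(k\le x\le k+1,\ k\in\mathbb Z).$$

The function $\mathcal E$ is the quadratic Euler spline. It equals $\pm1$ at the midpoints of the cells.

Suppose that all altered points lie strictly to the left of some knot. We move the origin to that knot and write $L$ for the right end of the domain. For integers $0\le j<L$, put

$$A_j=\max_{j\le x\le L}|s(x)|,\qquad M_j=|\mu|([j,L]),$$

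and set $M_j=0$ for $j\ge L$.

Comparison with the zero spline shows that $\max_i|r_i|=o(T)$ and $\max_i|s(x_i)|=O(T)$. Since the gaps tend to zero, the coefficients and the Lipschitz constant of $s$ are $O(T)$. Thus (4) gives, uniformly in $j$ and for each fixed $\delta>0$,

$$M_j\le e^{A_j+o(T)},\qquad M_j\ge e^{A_j-o(T)}\ \text{ if }A_j\ge\delta T.\tag{10}$$

By (3), a spline $v$ that vanishes at the altered points and has coefficients $O(T+K^2)$ satisfies

$$\Big|\int v\,d\mu\Big|\le e^{o(T)}.\tag{11}$$

Call a sequence of integers $j_n\ge0$ *admissible* if $L-j_n\to\infty$ and $\liminf A_{j_n}/T>0$. For such a sequence let $\sigma_n=s(j_n+\cdot)/A_{j_n}$, and let $\pi_n$ be the restriction of $\mu(j_n+\cdot)/M_{j_n}$ to $[0,\infty)$.

**Lemma 2.2** Along a subsequence, $\sigma_n$ converges locally uniformly on $[0,\infty)$ to a $C^1$ quadratic spline $\sigma$ with $|\sigma|\le1$, and $|\pi_n|$ converges weakly, with all moments, to a probability measure $\omega$ carried by $\{|\sigma|=1\}$. Moreover $\pi_n\to\pi=\sigma\omega$, and

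$$\int(x-k)_+^2\,d\pi=0,\qquad k=0,1,\dots\tag{12}$$

We call $(\sigma,\omega)$ a *limit pair* at $j_n$.

**Proof.** Choose $\delta>0$ with $A_{j_n}\ge2\delta T$ for large $n$. If $A_j\ge\delta T$, apply (11) to $v=\sum_{l\ge j}\beta_lB_l$. This spline equals $s$ on $[j+2,L]$ and is bounded by $CA_j$. The points where $|s|\le A_j/2$ carry mass at most $e^{A_j/2+o(T)}$, so

$$\tfrac12A_j\big(M_{j+2}-e^{A_j/2+o(T)}\big)\le CA_j(M_j-M_{j+2})+e^{o(T)}.$$

With (10), this gives $M_{j+2}\le\theta_1M_j$ for a constant $\theta_1<1$ and all large $n$. If $A_j<\delta T$, then $M_j\le e^{\delta T+o(T)}$. Therefore

$$M_{j_n+k}/M_{j_n}\le\theta_1^{\lfloor k/2\rfloor}+e^{-\delta T/2}.$$

Since $k\le K=e^{o(T)}$, every moment of $|\pi_n|$ is bounded, and convergent subsequences exist. For fixed $\epsilon>0$, the set $\{|\sigma_n|\le1-\epsilon\}$ has $|\pi_n|$-mass at most $e^{-\epsilon A_{j_n}+o(T)}$. This identifies the support of $\omega$ and the limit of $\pi_n$. Equation (12) follows from (11) with $v=(x-j_n-k)_+^2$. ∎

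**Lemma 2.3** Let $(\sigma,\omega)$ be a limit pair with $\omega\ne\delta_0$. Then on $(0,\infty)$ we have $\omega=\sum_{k\ge0}w_k\delta_{k+u_k}$, where $w_k>0$, $0<u_k<1$, and the values $\sigma(k+u_k)=\pm1$ alternate. The slopes $p_k=|\sigma'(k)|$ are positive, $u_k=p_k/(p_k+p_{k+1})$, and

$$p_k^2\Big(\frac1{p_{k-1}+p_k}+\frac1{p_k+p_{k+1}}\Big)=4\qquad(k\ge1),\tag{13}$$

$$u_k^2w_k+(1-u_{k+2})^2w_{k+2}=\{1+2u_{k+1}(1-u_{k+1})\}w_{k+1}\qquad(k\ge0).\tag{14}$$

For $k\ge1$ we have $2\le p_k\le8$ and $w_{k+1}\ge2w_k/75$.

**Proof.** A point $x>0$ with $|\sigma(x)|=1$ is a critical point. Two such points in one closed cell force $\sigma$ to be constant there. In particular, $\pi$ has one sign on each interval $J_k=(k,k+1]$.

Put $G_k=\int(x-k)_+\,d\pi$. Let $\xi_k,\eta_k,\zeta_k$ be the integrals over $J_k$, with respect to $\pi$, of
$$(x-k)^2,\qquad(x-k)(k+1-x),\qquad(k+1-x)^2,$$
respectively. Subtracting (12) at $k+1$, and then at $k+2$, from (12) at $k$ gives

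$$G_k+G_{k+1}=\eta_k,\qquad4G_{k+1}+\xi_k+\zeta_{k+1}=0.\tag{15}$$

We claim that

$$G_{k+1}\ne0\ \Longrightarrow\ \xi_kG_{k+1}<0.\tag{16}$$

Suppose, for example, that $G_{k+1}>0$ and $\xi_k\ge0$. Then $\zeta_{k+1}<0$, so $\pi\le0$ on $J_{k+1}$. Hence $\xi_{k+1}\le0$ and $G_{k+2}\le-G_{k+1}$. The same situation thus recurs with signs reversed, and $|G_k|$ is eventually positive and nondecreasing. This contradicts $G_k\to0$.

Suppose that $J_k$ carries positive mass. Then $\xi_k>0$, and $G_{k+1}\le0$ by (16). If $\pi\ge0$ on $J_{k+1}$, then also $G_{k+2}\le0$, while $G_{k+1}+G_{k+2}=\eta_{k+1}\ge0$. This gives $G_{k+1}=0$ and $\xi_k+\zeta_{k+1}=0$, which is impossible. So $J_{k+1}$ carries negative mass. The same holds with signs reversed.

By the opening observation, it follows that $|\sigma(k+1)|<1$ whenever $J_k$ carries mass. In particular, no positive integer is an atom.

If $J_k$ carries no mass, then $G_{k+1}=0$ by (16), so $\zeta_{k+1}=0$ and $J_{k+1}$ carries no mass. Since $\omega\neq\delta_0$, the interval $J_0$ must carry mass. Hence all the $J_k$ do, with alternating signs. On each cell $\sigma$ is nonconstant, so the mass sits at its unique critical point $k+u_k$.

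The formula for $u_k$ follows because $\sigma'$ is linear on each cell. Between consecutive extrema $\sigma$ changes by $2$, so $p_k(1-u_{k-1}+u_k)=4$, which is (13). Equation (14) is the identity $\int B_k\,d\pi=0$, a consequence of (12). Markov's inequality for quadratics gives $p_k\le8$, and (13) gives $p_k\ge2$ for $k\ge1$. Then $u_k\ge1/5$, and (14) yields $w_k/25\le3w_{k+1}/2$. ∎

**Theorem 2.2** Assume (A3), and let all altered points lie to the left of the knot $0$. Let $D\to\infty$ be integers with $D=o(T)$ and $L>2D$, and put $a=(-1)^Ds(D+1/2)$. Then, uniformly in $D\le x\le L-D$,

$$\tilde g(x)-\hat g(x)=\operatorname{sgn}(a)\,(|a|-\kappa x)_+\,\mathcal E(x)+o(T),\tag{17}$$

$$\max_{x\le x'\le L}|\tilde g(x')-\hat g(x')|=(|a|-\kappa x)_++o(T).\tag{18}$$

If in addition (A1) and (A2) hold with fixed constants and $H=o(T)$, then for every $\epsilon>0$ the difference $\tilde g-\hat g$ tends to zero uniformly on $|a|/\kappa+\epsilon T\le x\le L$.

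To first order, the number, positions and sizes of the gross errors thus affect this part of the curve only through the single number $a$.

**Proof.** It suffices to argue along subsequences. We may assume that $A_j/T\to\tau_j$ and $|s(j)|/T\to\tau_j'$ for each fixed $j$. Let $\tau=\lim_j\tau_j$. If $\tau=0$, then $A_D=o(T)$, and (17) and (18) hold. So assume $\tau>0$.

*Step 1: the wave starts.* Suppose that $\tau_j'=\tau_j$ for all $j$. For $j_n\to\infty$ slowly enough, a limit pair at $j_n$ has $|\sigma|=1$ at $1,2,3,4$, and so $\sigma$ is constant on $[1,4]$. Then $s$ has one sign and modulus at least $\tau T/2$ on the support of $B_{j_n+1}$. By (4), this contradicts (11).

Hence $\tau_j'<\tau_j$ for some fixed $j$. Every limit pair at this $j$ has $|\sigma(0)|<1$, and therefore $\omega\ne\delta_0$. With $j_*=j+1$, Lemma 2.3 gives
$$\liminf M_{j_*+1}/M_{j_*}\ge2/75>1/40.$$

*Step 2: the wave persists.* Fix $0<\delta<\tau$, and let $j^*$ be the largest $j\le L-D$ with $A_j\ge\delta T$. For large $n$,

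$$M_{j+1}\ge M_j/40\qquad(j_*\le j\le j^*).\tag{19}$$

Otherwise, along a subsequence, let $j_n+1$ be the first index at which (19) fails. The sequence $j_n$ is admissible, and its limit pair has $\omega([1,\infty))\ge1/40$. Lemma 2.3 then gives $\lim M_{j_n+2}/M_{j_n+1}\ge2/75$, a contradiction.

*Step 3: its shape.* Take any sequence with $D\le j_n\le j^*$. Choose a subsequence along which limit pairs exist at $j_n-m$ for every fixed $m\ge0$. By (19), Lemma 2.3 applies to each of them. It shows that $A_{j_n}/A_{j_n-m}\to1$ and that $M_{j_n}/M_{j_n-m}$ has a positive limit. After translation and rescaling of the measures, these pairs are therefore restrictions of one pair on the whole line. This pair has no atoms at the integers, and it satisfies (13), (14) and $2\le p_k\le8$ for all $k\in\mathbb Z$.

Let $p^+=\sup_kp_k$ and $p^-=\inf_kp_k$. By (13),

$$\frac{2p_k^2}{p_k+p^+}\le4\le\frac{2p_k^2}{p_k+p^-}.\tag{20}$$

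Letting $p_k$ approach $p^+$ and then $p^-$ gives $p^+\le4\le p^-$. Hence $p_k=4$, $u_k=1/2$ and $\sigma=\pm\mathcal E$. Equation (14) becomes
$$w_k-6w_{k+1}+w_{k+2}=0.$$
Since $\sum_{k\ge0}w_k<\infty$, it follows that $w_{k+1}/w_k=3-2\sqrt2=e^{-\kappa}$.

The sequence $j_n$ was arbitrary. So there are signs $\epsilon_j$ such that, uniformly in $D\le j\le j^*$,

$$\ln(M_j/M_{j+1})=\kappa+o(1),\qquad\max_{[j,j+2]}|s/A_j-\epsilon_j\mathcal E|=o(1).\tag{21}$$

*Step 4: summation.* If $j^*<D$, the left sides and the main terms of (17) and (18) are at most $\delta T$ in modulus. Otherwise, since the intervals in (21) overlap, all $\epsilon_j$ equal $\operatorname{sgn}(a)$, and $|a|=A_D+o(T)$. Summing (21) and using (10) gives first $j^*-D=O(T)$, and then

$$A_j=|a|-\kappa j+o(T)\qquad(D\le j\le j^*).$$

This proves (17) and (18) up to $x=j^*+1$. If $j^*<L-D$, then $A_{j^*+1}<\delta T$ and $A_{j^*+1}/A_{j^*}\to1$. Beyond $j^*+1$, the left sides and the main terms are therefore at most $\delta T+o(T)$ in modulus. As $\delta$ is arbitrary, (17) and (18) follow.

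For the last assertion, suppose that the stated range is nonempty, so that $H\le K$ for large $n$. By (18), $|s|=o(T)$ to the right of $|a|/\kappa+\epsilon T/3$. Around any cell meeting the range we thus have $W(\epsilon T/2)\le e^{o(T)}$. Now (9) gives $|s|\le Ce^{-c\epsilon T/H}\to0$ on that cell. ∎

For one gross error the height of the wave can be found. We now place the origin at the left end of the cell containing the error, and write the domain as $[-L_-,L_+]$.

**Theorem 2.3** Assume (A3). Suppose that a single response, at $x_0$, is multiplied by $e^T$, where $x_0\to u\in(0,1)$ and $L_-,L_+\to\infty$. Let $D\to\infty$. Then

$$\tilde g(x)-\hat g(x)=\Big(\frac T2-\kappa|x|\Big)_+\mathcal E(x)+o(T)$$

holds uniformly

1) on $[D,L_+-D]$, if $u<1/2$;

2) on $[-L_-+D,-D]$, if $u>1/2$;

3) on $[-L_-+D,L_+-D]$, if $u=1/2$.

**Proof.** The constant spline $T/2$ has zero penalty. Comparison with it shows that all residuals of $\tilde g$ are at most $T/2+o(T)$ in modulus. Hence $\|s\|_\infty\le T/2+o(T)$ and $s(x_0)\ge T/2-o(T)$. Along a subsequence, $2s/T$ converges locally uniformly on $\mathbb R$ to a spline $\sigma$ with $|\sigma|\le1=\sigma(u)$.

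On $[0,1]$ we have $\sigma(x)=1-b(x-u)^2$ with $b\ge0$. Also $\sigma>-1$ there, since a second critical point would make $\sigma$ constant on this cell.

The spline $(x-x_0)^2$ vanishes at the altered point, so it satisfies (11). On the other hand, (4) at design points a small fixed distance from $x_0$ shows that

$$V:=\int(x-x_0)^2\,d|\mu|=e^{T/2+o(T)}.$$

The negative part $\mu^-$ therefore contributes $(1/2+o(1))V$ to this integral. Its contribution from $[0,1]$ is $o(V)$, because $\sigma>-1$ there. So along a further subsequence, one side of the cell contributes at least $V/5$.

Suppose that it is the right side. Then $A_1=T/2+o(T)$ by (10), and

$$\int_{x\ge1}(x-x_0)^2\,d\mu^-\ge(1-x_0)^2M_1/5.$$

By Lemma 2.2, the limit measure $\pi$ at the knot $1$ has negative mass. This mass is not at the knot itself, since $\sigma(1)>-1$. Lemma 2.3 now gives alternating extrema $\pm1$ in the cells $k\ge1$, and $\sigma'(1)\ne0$. Thus $b>0$, and the extremum in cell $k$ equals $(-1)^k$ for all $k\ge0$. Consequently (13) holds for all $k\ge1$, with $p_0=2bu$ and $p_1=2b(1-u)$.

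We show that $u\le1/2$, and that $\sigma=\mathcal E$ in the case of equality. If $u\ge1/2$, then $p_0\ge p_1$, so $\inf_{k\ge0}p_k=\inf_{k\ge1}p_k$. The second inequality in (20) gives $p_0\ge p_1\ge4$. The coefficients $\gamma_l$ of $\sigma$ are bounded and satisfy

$$8\sigma(k+1/2)=\gamma_{k-2}+6\gamma_{k-1}+\gamma_k,\qquad\sigma'(k)=\gamma_{k-1}-\gamma_{k-2}.$$

The first identity gives $\sup_l|\gamma_l|\le2$. The second then forces $p_0=p_1=4$, so $u=1/2$ and $\gamma_{-1}=2$. By the first identity, a coefficient equal to $\pm2$ forces both neighbours to equal $\mp2$. Hence $\sigma=\mathcal E$.

By reflection, the left side can contribute $V/5$ only if $u\ge1/2$, again with $\sigma=\mathcal E$ when $u=1/2$. Thus for $u\le1/2$ every subsequential limit attains $(-1)^k$ in each cell $k\ge0$.

Apply Theorem 2.2 from the knot $1$, with a margin $D'$ tending to infinity so slowly that $D'<D$ and $2s/T-\sigma\to0$ uniformly on $[-D'-2,D'+2]$. In the present coordinates, the signed height of the wave is then $T/2+o(T)$. This proves part 1, and part 2 follows by reflection. For $u=1/2$ both arguments apply, and $2s/T\to\mathcal E$ covers the central range. ∎

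Multiplication by $e^{-T}$ reverses the sign. The proofs of (17), (18) and Theorem 2.3 use the penalty only through (11) and through its vanishing on constants. They therefore also cover the penalties $\lambda\sum_l|\Delta^q\alpha_l|^\gamma$ of [3] for every fixed $\gamma\ge1$.

## 3. Examples

Let the uncorrupted sample be i.i.d., with $g$ bounded, $Z$ having a density bounded away from zero and infinity, and $\varepsilon$ independent of $Z$ with $E(\varepsilon^2+\varepsilon^{-2})<\infty$. Take $d=q=2$ and $K^2=o(n)$.

Each normalized count or sum in (A1) and (A2) has variance $O(K/n)$. By Chebyshev's inequality and a union bound, both conditions hold with probability tending to one. The largest gap in knot units is $O_p(K\ln n/n)$, and $\max_i|y_i|=O_p(\ln n)$. So (A3) holds in probability when $T/\ln n\to\infty$ and $\lambda$ is at most polynomial in $n$.

### 3.1. A Corrupted Block

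Take $K\asymp n^{2/5}$ and $h\asymp n^{-1/5}$, and multiply every response with $Z_i<1/2$ by $e^T$. By Theorem 2.1, with probability tending to one, the LPRE fit at $z=1/2+th$ changes by at most $Ce^{-ct}$, simultaneously for all $t\ge C$ and all $T\le n^{1/5}$.

For least squares on the logarithmic scale, the change is exactly $T$ times its value at $T=1$. The steeper loss has a saturation property that the linear smoother lacks.

### 3.2. One Corrupted Observation

Let $K$ be odd, with $K/\ln n\to\infty$ and $h\to0$. Multiply the response nearest to $z=1/2$ by $e^{\tau K}$, where $\tau>0$ is fixed. By Theorem 2.3, on compact subintervals of $(0,1)$ the fit oscillates with envelope

$$K\big(\tau/2-\kappa|z-1/2|\big)_++o_p(K).$$

If $\tau<\kappa$, the oscillation occupies the central fraction $\tau/\kappa$ of the domain. By Theorem 2.2, the fit is asymptotically unchanged at any fixed distance outside that part. If $\tau>\kappa$, the fit is unbounded in probability on every fixed subinterval.

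To exponential order, the factor at which this one observation destroys the whole curve is therefore $(3+2\sqrt2)^K$, whatever the bandwidth sequence $h\to0$. With the 21 knot intervals used in [3], this factor is about $10^{16}$, roughly the error made by replacing a response of order one with machine epsilon. That figure is only an indication, since the result is asymptotic.

## 4. Conclusion and Discussions

Under (A1) and (A2), gross errors of logarithmic size $T$ are screened beyond $O(T+H+\ln n)$ knots for every spline degree. For quadratic splines under (A3), the term $T$ cannot be removed. One interior error at the middle of a cell produces a wave that extends $T/(2\kappa)+o(T)$ knots in each direction, unless it meets the boundary first. In this regime, adding knots shortens the wave on the original scale, while increasing $\lambda$ by a polynomial factor has no first-order effect.

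Our results assume equally spaced knots and a common $\lambda$ for the two fits. We have not determined the height of the wave on the side of the nearer knot when the error is off centre. The exact law is proved only for $d=2$. For cubic splines, the analogue of (14) suggests the slope $\ln(2+\sqrt3)$, but a cell can then contain two extrema, and Lemma 2.3 needs a replacement.
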